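\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}
\newcommand\Pc{\mathcal{P}}
\newcommand\Jc{\mathcal{J}}
\newcommand\pen{\operatorname{pen}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Quantile regression with weakly separated groups]{Panel Data Quantile Regression with Weakly Separated Groups: The Exact Threshold for Uniform Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies inference on the common slope in a panel quantile regression with $n$ individuals and $T$ periods. The individual effects take at most $K$ values, any two of which are at least $\Delta\ge0$ apart. Existing oracle results need the groups to be far enough apart to classify the individuals. We construct an estimator that is $\sqrt{nT}$-consistent and asymptotically normal, uniformly over the model and for arbitrary group sizes, whenever $\Delta\gg T^{-(K-1)/(2K-3)}$. This includes separations at which classification is impossible. No separation is needed if $n=o(T^{(2K-1)/(2K-3)})$. A matching lower bound shows that outside this region no estimator has the usual normal limit uniformly. The conditional densities are only required to have one bounded derivative.
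\end{abstract}
\maketitle

\section{Introduction}

Unobserved heterogeneity is a central concern in empirical work with panel data. A flexible way of handling it in quantile regression is to give each individual its own intercept, as in Koenker (2004). These intercepts cannot be differenced out, and estimating them biases the common slope unless the panel is long. One response is to assume that they take only a few distinct values. Bonhomme and Manresa (2015) develop this approach for linear models.

Gu and Volgushev (2019) introduce grouped fixed effects to quantile regression. They estimate the groups by convex clustering and an information criterion, and then refit. Their Theorem 3.2 states that the result has the limit law of the oracle estimator, which knows the groups. It allows $n$ to grow like any power of $T$, but it requires a fixed distance between the groups and a positive share of the sample in each group. Their Remark 3.3 points out that the result is pointwise, and leaves open the question of uniformly valid inference when separation is lost.

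Later methods for grouped quantile regression, such as those of Zhang, Wang and Zhu (2019) and Yu, Gu and Volgushev (2022), also rest on recovering the groups. Recovery fails when their distance is $o(T^{-1/2})$, even with normal errors and known centers. Akgun and Okui (2025) allow for non-separated groups, but in linear mean regression.

Alternatively one can ignore the groups. The fixed effects estimator has a centered normal limit if $n^2(\log n)^3=o(T)$ (Kato, Galvao and Montes-Rojas, 2012), and in fact if $n(\log T)^2=o(T)$ (Galvao, Gu and Volgushev, 2020). Recent bias corrections go further by assuming smoother densities than Gu and Volgushev do. Chiang and Wu (2026) allow $n=O(T)$ when the derivatives of the densities are equicontinuous, $n=o(T^2)$ with two bounded derivatives, and $n=o(T^3)$ with three. Arellano, Higgins and Weidner (2026) also reach $n=o(T^3)$ under higher smoothness.

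Our contribution is to find the exact amount of separation that inference on the slope requires, under the smoothness and growth assumptions of Gu and Volgushev. With at most $K\ge2$ groups at distance at least $\Delta$, the condition is
\begin{equation}\label{eq:main}
\max\Big\{\Delta\,T^{\frac{K-1}{2K-3}},\ \ n^{-1}T^{\frac{2K-1}{2K-3}}\Big\}\longrightarrow\infty .
\end{equation}
Under \eqref{eq:main}, a new estimator is uniformly asymptotically normal with an estimable variance, whatever the group sizes. It has the oracle limit law if the members of each group are identically distributed. If \eqref{eq:main} fails, no estimator has that law uniformly. For two groups the threshold is $\Delta\gg1/T$ or $n=o(T^3)$. For three it is $\Delta\gg T^{-2/3}$ or $n=o(T^{5/3})$. Thus a group structure reduces the incidental parameter problem even when group membership cannot be learned.

The construction borrows several ideas. Multiplying residuals to eliminate unknown labels is the basis of the algebraic clustering method of Vidal, Ma and Sastry (2005). Products of moment functions from independent observations are used for bias reduction by Bonhomme, Jochmans, Newey and Weidner (2026). Our rotation of subsamples is a form of cross-fitting (Chernozhukov et al., 2018). The scale $n^{-1/(4K-2)}$, the matching of $2K-2$ moments and the comparison of discrete measures through polynomials come from the theory of finite mixtures; see Heinrich and Kahn (2018) and Wu and Yang (2020). To our knowledge, the estimating equation below and the threshold \eqref{eq:main} are new.

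Section 2 describes the estimator and Section 3 gives the assumptions and results. Section 4 comments on computation and Section 5 concludes. The proofs are in Section 6.

\section{Methodology}

We observe $(X_{it},Y_{it})\in\R^p\times\R$ for $i\le n$ and $t\le T$. The observations are i.i.d.\ over $t$ and independent over $i$, and their law may depend on $i$. For one fixed $\tau\in(0,1)$,
\[
Y_{it}=\alpha_{0i}+X_{it}^\top\beta_0+\eps_{it},\qquad P(\eps_{it}\le0\mid X_{it})=\tau .
\]
A \emph{group} consists of all individuals with a given value of $\alpha_{0i}$. The researcher supplies an upper bound $K\ge2$ on the number of groups and a lower bound $\Delta\ge0$ on the distance between them. Put $\sigma:=T^{-1/2}$, $L:=(\log T)^2$ and
\begin{equation}\label{eq:omega}
h:=\min\big\{1,\max(\Delta/\sigma,\ n^{-1/(4K-2)})\big\},\qquad \omega:=\sigma h^{3-2K}.
\end{equation}
Condition \eqref{eq:main} is equivalent to $\omega\to0$. We speak of the \emph{separated case} if $\Delta/\sigma>n^{-1/(4K-2)}$, and of the \emph{unseparated case} otherwise.

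Let $Z_{it}:=(1,X_{it}^\top)^\top$, let $f_i(\cdot|x)$ be the conditional density of $\eps_{it}$, and set
\[
A_i:=\E[f_i(0|X_{it})Z_{it}Z_{it}^\top],\qquad B_i:=\E[Z_{it}Z_{it}^\top].
\]
Write the first column of $A_i$ as $f_i\,(1,\xi_i^\top)^\top$, with a scalar $f_i$. For a set $S$ of individuals let $\xi_S:=\sum_{i\in S}f_i\xi_i/\sum_{i\in S}f_i$ and $C_S:=(-\xi_S,I_p)$. For a partition $\Pi$ of the individuals define
\[
\Gamma(\Pi):=\frac1n\sum_{S\in\Pi}\sum_{i\in S}C_SA_iC_S^\top,\qquad
\Sigma(\Pi):=\frac{\tau(1-\tau)}n\,\Gamma(\Pi)^{-1}\Big(\sum_{S\in\Pi}\sum_{i\in S}C_SB_iC_S^\top\Big)\Gamma(\Pi)^{-1}.
\]
The true groups give the oracle variance $\Sigma^{OR}$. The partition into singletons gives the fixed effects variance $\Sigma^{FE}$, and for this partition we write $\Gamma(\Pi)=\Gamma=n^{-1}\sum_i\Gamma_i$.

\emph{Pilot estimates.} Use the first $T_0:=\lfloor T/\log T\rfloor$ periods to compute the individual quantile regression estimators $\tilde\gamma_i=(\tilde\alpha_i,\tilde\beta_i^\top)^\top$ and
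\[
\hat A_i:=\frac1{2T_0\sigma^{1/2}}\sum_{t\le T_0}Z_{it}Z_{it}^\top\ind\{|Y_{it}-Z_{it}^\top\tilde\gamma_i|\le\sigma^{1/2}\},\qquad
\hat B_i:=\frac1{T_0}\sum_{t\le T_0}Z_{it}Z_{it}^\top .
\]
Substituting these matrices gives $\hat f_i,\hat\xi_i,\hat\Gamma$ and $\hat\Sigma(\Pi)$. Sort the $\tilde\alpha_i$ and cut the list at every gap larger than $\sigma L$. We call the resulting sets \emph{cells}. A cell may contain several groups, and we do not try to split it.

\emph{The estimating equation.} Given a trial slope $\beta$, let $y_{it}:=(Y_{it}-X_{it}^\top\beta)/\sigma$. For a block of $m$ periods and a distribution function $H$, put
\[
\hat U_i(x):=\frac1{\sigma m\hat f_i}\sum_t\{H(x-y_{it})-\tau\},\qquad
\hat R_i(x):=\frac1{\sigma m}\sum_t(X_{it}-\hat\xi_i)\{H(x-y_{it})-\tau\},
\]
where $t$ runs over the block. Write $F[x_0,\dots,x_j]$ for the divided difference of order $j$ of a function $F$. For \emph{nodes} $a_1\le\dots\le a_K$ define
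\begin{equation}\label{eq:psi}
\Psi(U,R):=\sum_{s=1}^K\ \sum_{1\le j_1<\dots<j_s=K}(-1)^{K-s}R[a_1,\dots,a_{j_1}]\prod_{q=2}^sU[a_{j_{q-1}},\dots,a_{j_q}]\prod_{l\notin\{j_1,\dots,j_s\}}U(a_l).
\end{equation}
We show in Section 6 that, for distinct nodes,
\begin{equation}\label{eq:lagrange}
\Psi(U,R)=\sum_{k=1}^KR(a_k)\prod_{l\ne k}\frac{U(a_l)}{a_l-a_k}.
\end{equation}
Each product in \eqref{eq:psi} has $K$ factors. Given $K$ disjoint blocks, define $\hat\Psi_i$ by computing the $R$-factor of each product from $\hat R_i$ on the first block, and its $U$-factors from $\hat U_i$ on the other blocks, one block per factor. In the separated case we use $H(z)=\ind\{z\ge0\}$. In the unseparated case we use $H(z)=H_0(z/h)$, where $H_0$ has an infinitely differentiable symmetric density supported on $[-1,1]$.

To see the purpose of $\hat\Psi_i$, take $\beta=\beta_0$ and let $H$ be the indicator. The means of $\hat U_i$ and $\hat R_i$ then vanish at $\theta_i:=\alpha_{0i}/\sigma$. By \eqref{eq:lagrange}, $\hat\Psi_i$ has mean zero as soon as $\theta_i$ is one of the nodes. We do not need to know which one.

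\emph{Choice of nodes.} Each cell $S$ has its own nodes. They are \emph{admissible} if they lie in the window
\[
\Big[\min_{i\in S}\tilde\alpha_i/\sigma-L,\ \max_{i\in S}\tilde\alpha_i/\sigma+L\Big]
\]
and, in the separated case, are at least $h$ apart. Let $\hat U_{il}$, $l\le2K-1$, be versions of $\hat U_i$ on $2K-1$ further blocks. These always use the indicator for $H$. Define
\[
\hat M(x_1,\dots,x_j):=\frac1n\sum_{i\in S}\prod_{l=1}^j\hat U_{il}(x_l),\qquad
Q(a):=\max_{0\le j\le K-1}\ \sup_{c\in[a_1-1,a_K+1]^j}|\hat M(a,c)|.
\]
We choose admissible nodes that minimize, to within $n^{-1/2}$,
\begin{equation}\label{eq:nodes}
Q(a)+\pen(a),\qquad \pen(a):=\ind\{K=2\}\,n^{-1/2}h^{-1}\min(1,a_2-a_1).
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Input: the data, $\tau$, $K$ and $\Delta$. Output: $\hat\beta$ and $\hat\Sigma$.
\begin{enumerate}
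\item Compute the pilot estimates and the cells.
\item If $\Delta>2\sigma L$, or if there are $K$ cells, fit a quantile regression to all the data with one intercept per cell. Return its slope and $\hat\Sigma(\text{cells})$.
\item Otherwise set $J:=2+\lfloor(4K-6)\log n/\log T\rfloor$ and $N:=J(3K-1)$. Form $N$ disjoint blocks of $m:=\lfloor(T-T_0)/N\rfloor$ periods after $T_0$.
\item Start from $\beta^{(0)}:=n^{-1}\sum_i\tilde\beta_i$. In round $j=1,\dots,J$ take $\beta=\beta^{(j-1)}$. Choose the nodes from the next $2K-1$ blocks, compute the $\hat\Psi_i$ from the following $K$ blocks, and set
\[
\beta^{(j)}:=\beta^{(j-1)}-\sigma\hat\Gamma^{-1}n^{-1}\textstyle\sum_i\hat\Psi_i .
\]
\item Run step (4) for each of the $N$ cyclic shifts of the blocks. Return the average of the $N$ values of $\beta^{(J)}$, and $\hat\Sigma(\text{singletons})$.
\end{enumerate}
\end{minipage}}
\medskip

If a required inverse does not exist, the output is defined arbitrarily.

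\section{Theoretical analysis}

Let $\Pc(K,\Delta)$ be the set of laws of the panel that follow the model of Section 2 and satisfy the following conditions.
\begin{itemize}
\item[(C)] The $\alpha_{0i}$ take at most $K$ values, and distinct values differ by at least $\Delta$.
\item[(A1)] For all $i$, $\|Z_{it}\|\le M$ almost surely and $\lambda_{\min}(B_i)\ge c_\lambda>0$.
\item[(A2)] For all $i,x,u$, $f_i(u|x)\le f_{\max}$ and $|\partial_uf_i(u|x)|\le\overline{f'}$.
\item[(A3)] For all $i,x$, $f_i(0|x)\ge f_{\min}>0$.
\end{itemize}
Here $K$, $p$ and the constants are fixed, while $n$ and $\Delta$ may depend on $T$. Conditions (A1)--(A3) follow from the conditions with the same names in Gu and Volgushev (2019). Condition (C) allows $\Delta=0$ and groups with a single member.

\subsection{Analysis of Algorithm 1}

\begin{theorem}\label{th:upper}
Let $T\to\infty$ and $n\le T^b$ for some fixed $b$. The following hold uniformly over $\Pc(K,\Delta)$.
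\begin{itemize}
\item[(i)] If $\omega=O(1)$, then $\sqrt{nT}(\hat\beta-\beta_0)=O_P(1)$.
\item[(ii)] If $\omega\to0$, then
\[
\sup_{x\in\R^p}\Big|P\big(\sqrt{nT}\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\le x\big)-P\big(\mathcal N(0,I_p)\le x\big)\Big|\to0 .
\]
Moreover, $\hat\Sigma=\Sigma^{OR}+o_P(1)$ if the algorithm stops at step (2), and $\hat\Sigma=\Sigma^{FE}+o_P(1)$ otherwise.
\item[(iii)] If $\Delta>2\sigma L$, then with probability tending to one the cells are the true groups, and the intercepts and slope fitted in step (2) are those of the oracle. For any $\Delta$, the same holds uniformly over the laws with exactly $K$ groups that are more than $2\sigma L$ apart.
\end{itemize}
\end{theorem}

With $\Delta=3\sigma L$ the algorithm does not use $K$, and part (iii) gives the conclusion of Theorem 3.2 of Gu and Volgushev (2019) under their assumptions. This part is elementary. The substance of the theorem lies in (i) and (ii), which cover separations smaller than $T^{-1/2}$ by a power of $T$, as well as $\Delta=0$.

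\subsection{Necessity of the conditions}

Let $\Pc^*(K,\Delta)$ consist of the laws in $\Pc(K,\Delta)$ under which the members of each group are identically distributed. For these laws $\xi_i$ is constant within groups, so $\Sigma^{OR}=\Sigma^{FE}$.

\begin{theorem}\label{th:lower}
Let $T\to\infty$. Suppose that $M,f_{\max},\overline{f'},1/c_\lambda,1/f_{\min}$ exceed a constant that depends only on $\tau$ and $p$.
\begin{itemize}
\item[(i)] If $\liminf\omega>0$, there is $c>0$ such that every sequence of estimators $\check\beta$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{P\in\Pc^*(K,\Delta)}P\big(\sqrt{nT}\,\|\check\beta-\beta_0\|\ge c\,\omega\big)\ge1/4 .
\]
\item[(ii)] If $\omega\not\to0$, there are no estimators $\check\beta$ for which $\sqrt{nT}(\Sigma^{OR})^{-1/2}(\check\beta-\beta_0)$ converges in distribution to $\mathcal N(0,I_p)$ uniformly over $\Pc^*(K,\Delta)$.
\end{itemize}
\end{theorem}

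For polynomially growing $n$, the two theorems give two equivalences. The slope can be estimated uniformly at rate $\sqrt{nT}$ if and only if $\omega=O(1)$. The oracle limit law can be attained uniformly over $\Pc^*(K,\Delta)$ if and only if \eqref{eq:main} holds.

\begin{remark}
The variance $\Sigma^{FE}$ in Theorem \ref{th:upper} cannot in general be replaced by $\Sigma^{OR}$. Take $\Delta=0$ and a single group whose two halves have different $\xi_i$. An arbitrarily small shift of the intercept of one half barely changes the law of the data. It does, however, change $\Sigma^{OR}$ from the pooled variance to $\Sigma^{FE}$.
\end{remark}

\section{Details on the optimization problem in Algorithm 1}

Problem \eqref{eq:nodes} is not convex, but its dimension is $K$. The value of $Q(a)$ depends only on the positions of $a_1-1,a_1,\dots,a_K,a_K+1$ among the $y_{it}$. Hence $Q$ is constant on each of $O((nT)^K)$ boxes, and each value is a maximum over $O((nT)^{K-1})$ choices of $c$. Within a box the constraints are linear and the penalty is piecewise linear. Enumeration with a fixed rule for ties therefore gives a measurable solution in polynomial time for fixed $K$.

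\section{Conclusions and future extensions}

We have determined when grouped fixed effects permit standard inference on a quantile regression slope uniformly over the model. The answer depends on the number of groups, and it does not require that they can be recovered.

Algorithm 1 was designed to reach the threshold. It splits the sample many times, and we have not studied its behavior in finite samples. Two theoretical questions also remain. We do not know whether the rate in Theorem \ref{th:lower}(i) is attained when $\omega\to\infty$. In addition, the threshold may change if the densities are smoother or if the model is imposed at all quantile levels.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Akgun, O., and R. Okui (2025): Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Arellano, M., A. Higgins, and M. Weidner (2026): Quantile methods in large panels with fixed effects. arXiv:2610.38665.

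Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026): Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., and E. Manresa (2015): Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Chiang, H. D., and W. B. Wu (2026): Bias correction and inference for panel quantile regression. arXiv:2610.36443.

de Boor, C. (2005): Divided differences. \emph{Surveys in Approximation Theory} 1, 46--69.

Galvao, A. F., J. Gu, and S. Volgushev (2020): On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218, 178--215.

Gu, J., and S. Volgushev (2019): Panel data quantile regression with grouped fixed effects. \emph{Journal of Econometrics} 213, 68--91. Results are numbered as in arXiv:1801.05041.

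Heinrich, P., and J. Kahn (2018): Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012): Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170, 76--91.

Koenker, R. (2004): Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis} 91, 74--89.

Pollard, D. (1991): Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}. Springer.

Vidal, R., Y. Ma, and S. Sastry (2005): Generalized principal component analysis (GPCA). \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 27, 1945--1959.

Wu, Y., and P. Yang (2020): Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

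Yu, L., J. Gu, and S. Volgushev (2022): Group structure estimation for panel data -- a general approach. arXiv:2201.01793.

Zhang, Y., H. J. Wang, and Z. Zhu (2019): Quantile-regression-based clustering for panel data. \emph{Journal of Econometrics} 213, 54--67.
\par}

\section{Proofs}

We first fix notation. Let $\psi(u):=\ind\{u\le0\}-\tau$, and let $\rho_\tau(u):=-u\psi(u)$ be the check function. We write $A\lesssim B$ if $A\le CB$ with probability tending to one for some constant $C$. We write $A\prec B$, or $A=O_\prec(B)$, if $\|A\|\lesssim T^\eta B$ for every $\eta>0$. Thus $L\prec1$. Both relations are understood to hold simultaneously for all individuals and all arguments under consideration.

We use three properties of divided differences (de Boor, 2005).
\begin{itemize}
\item A difference of order $j$ at points that are not all equal is the difference of two of order $j-1$, divided by the range of the points.
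\item It is bounded by the Lipschitz constant of $F^{(j-1)}$ on the convex hull of the points.
\item Leibniz's rule holds: $(gU)[a_1,\dots,a_k]=\sum_{j\le k}g[a_1,\dots,a_j]\,U[a_j,\dots,a_k]$.
\end{itemize}

To verify \eqref{eq:lagrange}, we may assume by continuity that no $U(a_l)$ is zero. Put $g:=R/U$ and $\Psi_k:=(-1)^{k-1}U(a_1)\cdots U(a_k)\,g[a_1,\dots,a_k]$. Leibniz's rule gives
\[
\Psi_k=(-1)^{k-1}R[a_1,\dots,a_k]\prod_{l<k}U(a_l)+\sum_{j<k}(-1)^{k-1-j}\,\Psi_j\,U[a_j,\dots,a_k]\prod_{j<l<k}U(a_l).
\]
Iterating shows that $\Psi_K$ equals \eqref{eq:psi}. The formula $g[a_1,\dots,a_K]=\sum_kg(a_k)/\prod_{l\ne k}(a_k-a_l)$ shows that it equals \eqref{eq:lagrange}.

\subsection{Proof of Theorem \ref{th:upper}}

To obtain uniformity we argue along an arbitrary sequence of laws in $\Pc(K,\Delta)$. We state four lemmas, use them to prove the theorem, and prove them afterwards.

\begin{lemma}\label{lem:pilot}
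Let $\gamma_{0i}:=(\alpha_{0i},\beta_0^\top)^\top$. Then $\|\tilde\gamma_i-\gamma_{0i}\|\lesssim\sigma\log T$ and $\|\hat A_i-A_i\|+\|\hat B_i-B_i\|\prec\sigma^{1/2}$. With probability tending to one, each cell is a union of groups, and its window has length $O(L)$ and contains $[\theta_i-K,\theta_i+K]$ for each member $i$. On the same event, the cells are the groups if the groups are more than $2\sigma L$ apart.
\end{lemma}

The other lemmas concern one round of step (4), and assume $\omega=O(1)$. Since $N$ is bounded, $\sigma^2m$ is bounded away from zero and infinity. With $\lambda:=T^{-1/(8K-12)}$, definition \eqref{eq:omega} gives
\begin{equation}\label{eq:rates}
n^{-1/2}\le h^{2K-1},\qquad \sigma\le\omega h\lesssim h,\qquad \sigma h^{2-K}\lesssim\sigma^{1/2}\le\lambda,\qquad \omega h^{1/2}\lesssim\lambda .
\end{equation}
The first relation is an equality in the unseparated case.

Let $\beta$ be the trial slope of the round, and put $r:=(\beta-\beta_0)/\sigma$ and $\nu:=n^{-1/2}+\|r\|$. The symbols $\E_*$ and $\operatorname{Var}_*$ refer to conditioning on the pilot periods and on all blocks used before the statistic in question. For vectors, $\operatorname{Var}_*$ is the trace of the covariance matrix. Fix a cell $S$. For nodes $a$ define
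\begin{gather*}
w(\theta):=\prod_l|a_l-\theta|,\qquad D(\theta):=\max_l|a_l-\theta|,\qquad
\kappa(\theta):=\begin{cases}1,&K=2,\\ h^{3-K}/\max\{h,D(\theta)\},&K\ge3,\end{cases}\\
v(\theta):=\ind\{a_K-a_1<1\}\,(1+D(\theta)+\|r\|)^{2K}.
\end{gather*}
Note that $\kappa\le h^{2-K}$. Finally, let $\zeta_i:=(\sigma m)^{-1}\sum_t(X_{it}-\xi_i)\psi(\eps_{it})$, where the sum is over the block used for $\hat R_i$.

\begin{lemma}\label{lem:score}
Suppose that $r\prec1$. For $i\in S$ and any admissible nodes,
\begin{align*}
\|\E_*\hat\Psi_i-\Gamma_ir\|&\lesssim\sigma\kappa(\theta_i)w(\theta_i)+\omega n^{-1/2}+O_\prec(\sigma^{1/2}\|r\|),\\
\operatorname{Var}_*(\hat\Psi_i-\zeta_i)&\lesssim\omega\,v(\theta_i)+O_\prec(\omega h).
\end{align*}
\end{lemma}

Let $\vartheta_1<\dots<\vartheta_{K'}$ be the distinct values of $\theta_i$ in $S$. We call them centers, and put $d:=\vartheta_{K'}-\vartheta_1$. Let $M_0$ be the value that $\E_*\hat M$ would take if $r=0$.

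\begin{lemma}\label{lem:moments}
Suppose that $r\prec h^{1/2}$. Let $x$ range over the vectors with at most $2K-1$ coordinates, each within distance one of the window. Then $\hat M(x)-M_0(x)\prec\nu$. If $d\le h^{1/2}$, there is a variable $e\ge n^{-1/2}$ with
\begin{equation}\label{eq:e}
e=O_P(n^{-1/2})+O_\prec(h^{1/2}\nu)
\end{equation}
such that $|\hat M(x)-M_0(x)|\le e\prod_l(1+|x_l-\vartheta_1|)$ whenever at least two coordinates of $x$ lie in $[\vartheta_1,\vartheta_{K'}]$.
\end{lemma}

\begin{lemma}\label{lem:nodes}
Suppose that $r\prec h^{1/2}$. The nodes chosen by \eqref{eq:nodes} satisfy
\[
\frac1n\sum_{i\in S}\kappa(\theta_i)w(\theta_i)=h^{3-2K}\big\{O_P(n^{-1/2})+O_\prec(h^{1/2}\nu)\big\},\qquad
\frac1n\sum_{i\in S}v(\theta_i)\lesssim1+O_\prec(h^{1/2}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Part (iii) follows from Lemma \ref{lem:pilot}. From now on let $\omega=O(1)$. Since $\|C_S^\top u\|\ge\|u\|$ for all $u$, the eigenvalues of $\Gamma(\Pi)$ and $\Sigma(\Pi)$ are bounded away from zero and infinity. By Lemma \ref{lem:pilot}, the errors of $\hat f_i,\hat\xi_i,\hat\Gamma^{-1}$ and $\hat\Sigma(\Pi)$ are $O_\prec(\sigma^{1/2})$.

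\textbf{Step 1: the iteration.} Consider steps (3)--(5), whether or not the algorithm reaches them. Let $r_j:=(\beta^{(j)}-\beta_0)/\sigma$, and let $\bar\zeta_j=O_P(n^{-1/2})$ be the average of the $\zeta_i$ in round $j$. Then
\begin{equation}\label{eq:update}
r_j=r_{j-1}-\hat\Gamma^{-1}\Big\{\bar\zeta_j+\frac1n\sum_i\E_*\hat\Psi_i+\frac1n\sum_i(\hat\Psi_i-\zeta_i-\E_*\hat\Psi_i)\Big\}.
\end{equation}
The terms of the last sum are conditionally independent and centered, so Chebyshev's inequality applies to it.

Lemma \ref{lem:pilot} gives $r_0\prec1$. In the first round we use only the crude bounds $v(\theta_i)\prec1$ and $\sigma\kappa(\theta_i)w(\theta_i)\prec\sigma h^{2-K}\lesssim\sigma^{1/2}$. Lemma \ref{lem:score} then yields $r_1\prec n^{-1/2}+\sigma^{1/2}\lesssim h^{1/2}$.

Whenever $r_{j-1}\prec h^{1/2}$, Lemma \ref{lem:nodes} also applies. Sum its bounds over the at most $K$ cells. By Lemma \ref{lem:score}, \eqref{eq:rates} and \eqref{eq:update},
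\begin{equation}\label{eq:rec}
r_j=-\Gamma^{-1}\bar\zeta_j+O_P(\omega^{1/2}n^{-1/2})+o_P(n^{-1/2})+O_\prec(\lambda\|r_{j-1}\|).
\end{equation}
Induction over the bounded number of rounds gives $r_j\prec n^{-1/2}+\lambda^{j-1}\sigma^{1/2}\lesssim h^{1/2}$ for all $j\ge1$. The choice of $J$ ensures that $\lambda^{J-1}\le n^{-1/2}$, so $r_{J-1}\prec n^{-1/2}$. For $j=J$ the last term of \eqref{eq:rec} is therefore $o_P(n^{-1/2})$.

Over the $N$ shifts, each block is used exactly once for $\bar\zeta_J$. The average $\bar\beta$ in step (5) thus satisfies
\begin{equation}\label{eq:lin}
\sqrt{nT}(\bar\beta-\beta_0)=-\Gamma^{-1}\frac1{\sqrt{nT}}\sum_i\sum_{t>T_0}(X_{it}-\xi_i)\psi(\eps_{it})+O_P(\omega^{1/2})+o_P(1).
\end{equation}

\textbf{Step 2: the oracle.} For $i$ in the $k$th group $G_k$ put $z_{it}:=(\mathbf e_k^\top/\sqrt{|G_k|T},\ X_{it}^\top/\sqrt{nT})^\top$, where $\mathbf e_k$ is the $k$th unit vector. Then $\|z_{it}\|\le C\sigma$. By (A1)--(A3), the matrix $\Omega:=\sum_{i,t}\E[f_i(0|X_{it})z_{it}z_{it}^\top]$ has eigenvalues bounded away from zero and infinity, whatever the group sizes. Knight's identity states that
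\[
\rho_\tau(\eps-x)-\rho_\tau(\eps)=x\psi(\eps)+\int_0^x(\ind\{\eps\le s\}-\ind\{\eps\le0\})\,ds .
\]
Apply it with $x=z_{it}^\top u$ for fixed $u$. The sum of the integrals has mean $u^\top\Omega u/2+O(\sigma)$ and variance $O(\sigma)$.

Pass to a subsequence along which the number of groups is constant and $\Omega$ converges. For convex random functions, pointwise convergence in probability to a finite nonrandom limit is uniform on compact sets (Pollard, 1991). The normalized oracle estimator is therefore $-\Omega^{-1}\sum_{i,t}z_{it}\psi(\eps_{it})+o_P(1)$. The first $T_0=o(T)$ periods contribute $o_P(1)$ to this sum. Eliminating the intercepts shows that the oracle slope satisfies \eqref{eq:lin} with remainder $o_P(1)$, with $\xi_{G_k}$ in place of $\xi_i$, and with $\Gamma(\text{groups})$ in place of $\Gamma$.

\textbf{Step 3: conclusion.} Let $\mathcal A$ be the event that the algorithm stops at step (2). If $K$ cells are unions of at most $K$ groups, they are the groups. Hence, by Lemma \ref{lem:pilot}, $\hat\beta$ is the oracle slope on $\mathcal A$, outside an event of vanishing probability. Off $\mathcal A$ it equals $\bar\beta$. This proves (i) and the statement about $\hat\Sigma$.

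By Lindeberg's theorem, the linear terms of Steps 1 and 2 are asymptotically standard normal after scaling by $(\Sigma^{FE})^{-1/2}$ and $(\Sigma^{OR})^{-1/2}$, respectively. Both are independent of $\mathcal A$, which depends only on the first $T_0$ periods. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We use Theorem 2.14.9 of van der Vaart and Wellner (1996). For a class of $[0,1]$-valued functions whose uniform $L_2$ covering numbers are at most $(C/\epsilon)^V$, it bounds the probability that the supremum of the empirical process exceeds $x\ge1$ by $(C'x)^Ve^{-2x^2}$. After rescaling, this applies to the functions $z_jz_l\ind\{y-z^\top\gamma\in I\}$, where $\gamma\in\R^{p+1}$ and $I$ is an interval. Take $x$ to be a large multiple of $\sqrt{\log T}$ and sum over $i\le T^b$. It follows that all pilot averages of these functions are within $C\sigma\log T$ of their means, with probability tending to one.

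The pilot objective of individual $i$ is convex and has the subgradient $T_0^{-1}\sum_{t\le T_0}Z_{it}\psi(Y_{it}-Z_{it}^\top\gamma)$. Let $\gamma=\gamma_{0i}+su$ with $\|u\|=1$ and $s$ small. The inner product of the subgradient with $u$ is at least $sf_{\min}c_\lambda/2-C\sigma\log T$. This is positive when $s$ is a large multiple of $\sigma\log T$, which proves the bound on $\tilde\gamma_i$. The same deviation bound controls $\hat B_i$. It also bounds the stochastic error of $\hat A_i$ by $C\sigma^{1/2}\log T$, and the bias of $\hat A_i$ is $O(\sigma^{1/2})$ by (A2).

On the event $\max_i|\tilde\alpha_i-\alpha_{0i}|\le\sigma L/4$, the estimates from one group span at most $\sigma L/2$. So no group is cut, and a cell spans at most $2K\sigma L$. Estimates from groups more than $2\sigma L$ apart differ by more than $\sigma L$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
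Write $\theta:=\theta_i$, $U:=\E_*\hat U_i$ and $R:=\E_*\hat R_i$. The blocks are independent, so $\E_*\hat\Psi_i=\Psi(U,R)$.

\textbf{Step 1: the mean functions.} Let $F_i(\cdot|x)$ be the conditional distribution function of $\eps_{it}$. Without smoothing,
\begin{equation}\label{eq:U}
U(x)=(\sigma\hat f_i)^{-1}\E_*\big[F_i\big(\sigma(x-\theta+X_{it}^\top r)\,\big|\,X_{it}\big)-\tau\big].
\end{equation}
The same formula gives $R$, with the weight $X_{it}-\hat\xi_i$ in place of $1/\hat f_i$. By (A2), $U'$ and $R'$ are Lipschitz with constant $C\sigma$. In the unseparated case these functions are convolved with a symmetric kernel of bandwidth $h$. This changes their values by $O(\sigma h^2)=O(\omega n^{-1/2})$, and makes their derivatives of order $j\ge2$ of size $O(\sigma h^{2-j})$.

Since $\E[f_i(0|X_{it})(X_{it}-\xi_i)]=0$, in both cases we have on the window
\begin{gather}
|U'-1|+\|R'\|\prec\sigma^{1/2},\label{eq:d1}\\
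|U(\theta)|+\|R(\theta)\|\lesssim\|r\|+\omega n^{-1/2},\qquad
R(\theta)=\Gamma_ir+O(\omega n^{-1/2})+O_\prec(\sigma^{1/2}\|r\|).\label{eq:d0}
\end{gather}
By continuity in the nodes, we may assume when bounding $\Psi(U,R)$ that $\theta,a_1,\dots,a_K$ are distinct. For $F\in\{U,R\}$, any divided difference of order $2\le j\le K$ at these points satisfies
\begin{equation}\label{eq:dj}
\|F[\,\cdots]\|\lesssim\sigma h^{2-j}\lesssim\sigma^{1/2}.
\end{equation}
In the unseparated case this follows from the derivative bounds. In the separated case it holds for $j=2$ by the Lipschitz bound. It then follows by induction, because any three of the points have range at least $h$. The range of all $K+1$ points is at least $D(\theta)$, so \eqref{eq:dj} also gives
\begin{equation}\label{eq:top}
\|F[\theta,a_1,\dots,a_K]\|\lesssim\sigma\kappa(\theta).
\end{equation}

\textbf{Step 2: bias.} The product with $s=K$ in \eqref{eq:psi} is $R(a_1)\prod_{l\ge2}U[a_{l-1},a_l]$. We call it the leading product. Every other product contains a difference of $R$ of order at least one, or a difference of $U$ of order at least two. Such a factor is $O_\prec(\sigma^{1/2})$ by \eqref{eq:d1} and \eqref{eq:dj}, and all factors are $O_\prec(1)$. In particular, $\Psi(U,1)=1+O_\prec(\sigma^{1/2})$.

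Put $U^\circ:=U-U(\theta)$ and $R^\circ:=R-R(\theta)$. Replacing $U$ by $U^\circ$ changes only the factors $U(a_l)$, and these do not occur in the leading product. By linearity in $R$,
\begin{equation}\label{eq:split}
\Psi(U,R)=\{1+O_\prec(\sigma^{1/2})\}R(\theta)+O_\prec(\sigma^{1/2}|U(\theta)|)+\Psi(U^\circ,R^\circ).
\end{equation}
Let $\bar U(x):=U[\theta,x]$ and $\bar R(x):=R[\theta,x]$. Then $U^\circ(x)=(x-\theta)\bar U(x)$, and likewise for $R^\circ$. Hence \eqref{eq:lagrange} gives
\[
\|\Psi(U^\circ,R^\circ)\|=w(\theta)\,\|\Psi(\bar U,\bar R)\|.
\]
Expand $\Psi(\bar U,\bar R)$ by \eqref{eq:psi}. In each product the orders of the factors add up to $K-1$. Factors of order zero are bounded by \eqref{eq:d1}. A factor of order $j\ge1$ is a difference of $U$ or $R$ of order $j+1$, so it is $O(\sigma h^{1-j})$.

A product with just one factor of positive order is $O(\sigma\kappa(\theta))$ by \eqref{eq:top}. A product with two or more such factors occurs only for $K\ge3$, and is $O(\sigma^2h^{3-K})$. This is again $O(\sigma\kappa(\theta))$, because $\sigma D(\theta)\lesssim\sigma L\to0$. Together with \eqref{eq:d0} and \eqref{eq:split}, this proves the first bound.

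\textbf{Step 3: variance.} Consider $j+1\ge2$ consecutive nodes, and let $\ell$ be the larger of $h$ and their range. The divided difference of $H(\cdot-y)$ at these nodes vanishes unless $y$ is within $h$ of their convex hull. It is bounded by $Ch^{1-j}/\ell$, because differences of $H(\cdot-y)$ of any order $q$ are $O(h^{-q})$ at admissible nodes. The conditional density of $y_{it}$ is at most $\sigma f_{\max}$. Hence the corresponding differences of $\hat U_i$ and $\hat R_i$ have variance at most $C\sigma h^{2-2j}/\ell$.

This variance is always $O(\omega)$. It is $O(\omega h)$ unless $j=K-1$ and $a_K-a_1<1$. By Step 1, the squared means are $O_\prec(\sigma)$, provided we subtract one from first differences of $\hat U_i$. These adjusted differences therefore have second moments at most
\[
C\omega\,\ind\{a_K-a_1<1\}+O_\prec(\omega h).
\]
Factors of order zero have second moments at most $C(1+D(\theta)+\|r\|)^2$.

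In the leading product write $\hat U_i[\cdot,\cdot]=1+(\hat U_i[\cdot,\cdot]-1)$ and expand. Then $\hat\Psi_i-\hat R_i(a_1)$ is a sum of boundedly many products of independent factors, and each product contains an adjusted difference. Its second moment is thus at most $C\omega v(\theta)+O_\prec(\omega h)$.

Finally, $H(a_1-y_{it})=\ind\{\eps_{it}\le0\}$ unless $|\eps_{it}|\le\sigma(D(\theta)+M\|r\|+h)$. With the bound on $\hat\xi_i-\xi_i$, this gives $\operatorname{Var}_*(\hat R_i(a_1)-\zeta_i)\prec\sigma\le\omega h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $U_i$ be given by \eqref{eq:U}, and let $U_i^0$ be the same function with $r=0$. Then $M_0(x)=n^{-1}\sum_{i\in S}\prod_lU_i^0(x_l)$. We have $|U_i-U_i^0|\lesssim\|r\|$ and $|U_i^0(z)|\lesssim|z-\theta_i|$. Changing one factor at a time gives $\E_*\hat M-M_0\prec\|r\|$. If $d\le h^{1/2}$ and two coordinates lie in $[\vartheta_1,\vartheta_{K'}]$, each resulting term also contains a factor of size $O(d+\|r\|)$. In that case $\E_*\hat M-M_0\prec h^{1/2}\|r\|$.

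We turn to the random part. Write $\|\cdot\|_q$ for the conditional $L_q$ norm, with $q\ge2$ fixed. For independent centered variables $V_i$, the Marcinkiewicz--Zygmund inequality gives $\|\sum_{i\le n}V_i\|_q\le C_q\sqrt n\max_i\|V_i\|_q$. Applied over $t$, it gives $\|\hat U_{il}(z)\|_q\lesssim1+|z-\theta_i|+\|r\|$. Applied over $i$, it then gives
\[
\|\hat M(x)-\E_*\hat M(x)\|_q\prec n^{-1/2}.
\]
Next define the polynomial
\[
\tilde M(x):=\frac1n\sum_{i\in S}\prod_l\{\hat U_{il}(\vartheta_1)+x_l-\vartheta_1\}.
\]
Up to sign and scaling, $\hat U_{il}(z)-\hat U_{il}(\vartheta_1)$ is binomial with $m$ trials and success probability $O(\sigma L)$. By Bernstein's inequality, a centered binomial $(m,\pi)$ variable has $L_q$ norm at most $C_q(1+\sqrt{m\pi})$. With \eqref{eq:d1}, this yields $\|\hat U_{il}(z)-\hat U_{il}(\vartheta_1)-(z-\vartheta_1)\|_q\prec\sigma^{1/2}$. Consequently,
\[
\|(\hat M-\tilde M)(x)-\E_*(\hat M-\tilde M)(x)\|_q\prec\sigma^{1/2}n^{-1/2}.
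\]

Since $q$ is arbitrary, Markov's inequality turns these two moment bounds into $\prec$ bounds that hold simultaneously on a grid of mesh $T^{-2b-3}$. With probability tending to one, no two of the $y_{it}$ in these blocks are within one mesh width of each other. Moving a coordinate to the grid then changes at most one $\hat U_{il}$, and by $O(\sigma)$. Also $\hat U_{il}\prec1$ uniformly, by monotonicity and the moment bounds at the two ends of the range of $z$. So the move changes $\hat M$ by $O_\prec(\sigma/n)$. The same is true of $\tilde M$ and of the conditional means, which have Lipschitz constants $O_\prec(1)$. Both $\prec$ bounds therefore hold for all $x$. The first claim of the lemma follows.

Now let $d\le h^{1/2}$. The function $\tilde M-\E_*\tilde M$ is a polynomial of degree at most one in each $x_l-\vartheta_1$. Its coefficients are centered, and their conditional standard deviations are at most
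\[
C(1+\|r\|)^{2K}n^{-1/2}\lesssim n^{-1/2}+O_\prec(h^{1/2}n^{-1/2}).
\]
Add this to the bounds on $\E_*\hat M-M_0$ and on the centered version of $\hat M-\tilde M$. Since $\sigma\lesssim h$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nodes}]
Let $a$ be the chosen nodes. It suffices to bound the contribution of one center $\vartheta_k$. Let $n\mu$ be the size of its group, and write $w,D,\kappa$ for the values of these functions at $\vartheta_k$. Recall that $\mu\le1$ and $D\lesssim L$.

\textbf{Step 1: a moment without cancellation.} Let $\Jc$ be the set of $j<K'$ for which $(\vartheta_j,\vartheta_{j+1}]$ contains an odd number of nodes, counted with multiplicity. For $j\in\Jc$ pick one such node $a_{l(j)}$, and set
\[
(c_j,j'):=\begin{cases}\big(\min(\vartheta_{j+1},a_{l(j)}+1),\ j+1\big),&j\ge k,\\
\big(\max(\vartheta_j,a_{l(j)}-1),\ j\big),&j<k.\end{cases}
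\]
Then $c_j\in[\vartheta_j,\vartheta_{j+1}]\cap[a_1-1,a_K+1]$, and
\begin{equation}\label{eq:c}
|c_j-\vartheta_k|\ge|a_{l(j)}-\vartheta_k|,\qquad |c_j-\vartheta_k|\ge\min(1,|\vartheta_{j'}-\vartheta_k|).
\end{equation}
The polynomial $z\mapsto\prod_l(a_l-z)\prod_{j\in\Jc}(c_j-z)$ has an even number of roots assigned to each gap between centers. It is therefore nonnegative at all centers or nonpositive at all centers.

By (A2) and (A3), $U_i^0(z)/(z-\theta_i)$ is bounded below by a positive constant for $|z-\theta_i|\lesssim L$. So no two summands of $M_0(a,c)$ have opposite signs, and
\[
\mu w\Lambda\lesssim|M_0(a,c)|,\qquad\text{where }\Lambda:=\prod_{j\in\Jc}|c_j-\vartheta_k| .
\]
Let $a^*$ consist of the centers, followed if $K'<K$ by $\vartheta_{K'}+h,\vartheta_{K'}+2h,\dots$. It is admissible, and $M_0(a^*,\cdot)=0$. Comparing $a$ with $a^*$ in \eqref{eq:nodes} gives
\begin{equation}\label{eq:basic}
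\mu w\Lambda+\pen(a)\lesssim|\hat M(a,c)-M_0(a,c)|+Q(a^*)+n^{-1/2}+\pen(a^*).
\end{equation}
By Lemma \ref{lem:moments}, the right side is $O_\prec(\nu)+\pen(a^*)$.

This already gives the second claim. Suppose that $a_K-a_1<1$ and $D>2$. Every node is then at distance more than one from $\vartheta_k$, so $w\Lambda\ge1$ by \eqref{eq:c}. Hence $\mu\prec\nu+n^{-1/2}/h\prec h^{1/2}$, and $\mu v(\vartheta_k)\prec h^{1/2}$. In all other cases $v(\vartheta_k)\le(3+\|r\|)^{2K}\lesssim1+O_\prec(h^{1/2})$.

For the first claim we must show that
\begin{equation}\label{eq:goal}
\mu\kappa w=h^{3-2K}\{O_P(n^{-1/2})+O_\prec(h^{1/2}\nu)\}.
\end{equation}
In the unseparated case $h^2=h^{3-2K}n^{-1/2}$, so for every $z\ge0$,
\begin{equation}\label{eq:amgm}
(h^{5-2K}z)^{1/2}\le h^2+h^{3-2K}z=h^{3-2K}(n^{-1/2}+z).
\end{equation}

\textbf{Step 2: the case $|\Jc|<K-1$ or $d>h^{1/2}$.} There is a set $\Jc'\subseteq\Jc$ with at most $K-2$ elements such that
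\[
\Lambda\ge\tfrac12h^{1/2}\prod_{j\in\Jc'}|c_j-\vartheta_k|.
\]
If $|\Jc|<K-1$, take $\Jc'=\Jc$. Otherwise all gaps belong to $\Jc$, and we remove the $j$ for which $\vartheta_{j'}$ is farthest from $\vartheta_k$. By \eqref{eq:c}, its factor is at least $\min(1,d/2)$.

Let $K\ge3$, so that there is no penalty and $\mu w\Lambda\prec\nu$. In the separated case the centers are at least $h$ apart, so $\Lambda\gtrsim h^{K-3/2}$. This gives $\mu\kappa w\prec h^{3-2K}h^{1/2}\nu$. In the unseparated case, the first inequality in \eqref{eq:c} gives $w\le2h^{-1/2}\Lambda D^{K-|\Jc'|}\prec h^{-1/2}\Lambda D^2$. Since $\kappa D\le h^{3-K}$,
\[
(\mu\kappa w)^2\le\kappa^2\mu w^2\prec h^{5-2K}h^{1/2}\nu .
\]
Now \eqref{eq:amgm} gives \eqref{eq:goal}.

Let $K=2$. If $\Jc$ is empty, then $\Lambda=1$. Otherwise $a^*=(\vartheta_1,\vartheta_2)$ and $\Lambda\ge\min(1,d)\ge h^{1/2}$. In both cases $\pen(a^*)/\Lambda\le n^{-1/2}/h$. Thus \eqref{eq:basic} gives $\mu w\lesssim n^{-1/2}/h+O_\prec(h^{-1/2}\nu)$, which is \eqref{eq:goal}.

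\textbf{Step 3: the case $|\Jc|=K-1$ and $d\le h^{1/2}$.} Now $K'=K$ and $a^*=(\vartheta_1,\dots,\vartheta_K)$. All the $c_j$ and at least $K-1$ nodes lie in $[\vartheta_1,\vartheta_K]$. The second part of Lemma \ref{lem:moments} therefore applies to both $(a,c)$ and $Q(a^*)$, and \eqref{eq:basic} becomes
\begin{equation}\label{eq:tight}
\mu w\Lambda\lesssim e(1+D)+\pen(a^*).
\end{equation}

Let $K\ge3$, and note that $\kappa(1+D)\le2h^{2-K}$. In the separated case $\Lambda\ge h^{K-1}$, so $\mu\kappa w\lesssim h^{3-2K}e$. In the unseparated case we use $w\le\Lambda D$ to obtain
\[
(\mu\kappa w)^2\lesssim\kappa^2D(1+D)e\lesssim h^{5-2K}e .
\]
By \eqref{eq:e} and \eqref{eq:amgm}, both bounds imply \eqref{eq:goal}.

Let $K=2$. The choice of $a$ gives $\pen(a)\le Q(a^*)+\pen(a^*)+n^{-1/2}\lesssim e+n^{-1/2}d/h$. Since $D\le d+a_2-a_1$ and $\sqrt n\,e\ge1$, it follows that
\begin{equation}\label{eq:D}
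\min(1,D)\lesssim\sqrt n\,e\max(d,h).
\end{equation}
If $d\ge h$, then $\Lambda\ge d$, and \eqref{eq:tight} gives $\mu w\lesssim(1+D)e/h$. If $d<h$, we are in the unseparated case and $\sqrt n=h^{-3}$. By \eqref{eq:D} we obtain the same bound:
\[
w\le hD\le h(1+D)\min(1,D)\lesssim(1+D)e/h .
\]
When $D\le1$ this proves \eqref{eq:goal}. When $D>1$, \eqref{eq:D} implies $n^{-1/2}\lesssim h^{1/2}e\prec h^{1/2}\nu$. Then $e\prec h^{1/2}\nu$ by \eqref{eq:e}. Since $1+D\prec1$, \eqref{eq:goal} holds again.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

For (ii) we pass to a subsequence, so in both parts we may assume that $\liminf\omega>0$. Then $h\to0$ and $n\to\infty$, and $\delta:=\sigma h\ge\Delta$ for large $T$. We take $p=1$ and $X_{it}=\pm1$ with equal probabilities. For larger $p$, append independent random signs with zero coefficients and apply the argument to the first coordinate of the slope.

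\textbf{Step 1: matching moments.} Let $x_k:=2k-K-1$ and $\pi_k:=1/K$ for $k\le K$. Consider the map from $K$ atoms and $K$ weights to the moments of orders $0,\dots,2K-1$. Its derivative at this point sends a direction $(\dot x,\dot\pi)$ to the functional
\[
q\longmapsto\sum_k\{\dot\pi_kq(x_k)+\pi_k\dot x_kq'(x_k)\}
\]
on polynomials of degree at most $2K-1$. By Hermite interpolation, the derivative is invertible.

The inverse function theorem gives a smooth curve of probability measures $\mathcal G_s$ through this point, with atoms $x_k(s)$ and moments $m_j(s)$, such that
\[
m_j(s)=m_j(0)\quad(j\le2K-2),\qquad m_{2K-1}(s)=m_{2K-1}(0)+s .
\]
Taking $q(x)=(x-x_k)\prod_{l\ne k}(x-x_l)^2$ gives $\pi_k\dot x_kq'(x_k)=1$, so $\dot x_k>0$. Hence there is $c_1>0$ such that $c_1s\le x_k(s)-x_k\le1/8$ for $0<s\le s_0$, whenever $s_0$ is small enough.

\textbf{Step 2: two families of models.} Fix $\bar u\ge0$ and a small $c_2>0$. Put
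\begin{gather*}
s:=s_0n^{-1/2}h^{1-2K}\le s_0,\qquad u:=\frac{\bar u}{\sqrt{nT}},\qquad \beta_*:=c_2\delta^2s=\frac{c_2s_0\,\omega}{\sqrt{nT}},\\
\eta_k:=\delta\{x_k(s)-x_k\}+u+2\beta_* .
\end{gather*}
Both $u$ and $\beta_*$ are $o(\delta)$, so $c_1\delta s\le\eta_k\le\delta/4$ for large $T$. Let $\chi$ be a smooth function that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Define
\[
W(y):=\sum_k\frac{2\beta_*}{\eta_k}\,(y-\delta x_k)\,\chi(y/\delta-x_k).
\]
Then $W$ vanishes outside $[-K\delta,K\delta]$, $W(\delta x_k)=0$ and $W(\delta x_k+\eta_k)=2\beta_*$. We can choose $c_2$, depending only on $c_1$ and $\chi$, so that $|W'|\le\delta$ and $|W''|\le1$.

Fix a positive smooth density $g$, with $g$ and $g'$ bounded, whose $\tau$-quantile is zero and which equals a constant $g_0$ near zero. Put $V:=\tau(1-\tau)/g_0^2$. Let $\varphi$ be smooth, compactly supported and zero near the origin, with
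\[
\int_{-\infty}^0\varphi g=-g_0,\qquad\int_0^\infty\varphi g=g_0,\qquad I:=\int\varphi^2g\le2/V .
\]
We can make $I$ arbitrarily close to $1/V$. To do so, approximate $-g_0\psi/\{\tau(1-\tau)\}$ in $L_2(g)$ and rescale on each half-line.

Let $g_{-1}:=g$ and $g_1:=g-g_0W'$. Given parameters $(\theta,u')$, let $Y$ have the conditional density
\[
g_x(y)\{1+(\theta+u'x)\varphi(y)\}\qquad\text{given }X=x .
\]
For large $T$ the supports of $W$ and $\varphi$ are disjoint. For $\theta,u'=O(\delta)$ this is then a density, and (A1)--(A3) hold with constants that depend only on $g$ and $p$. Near zero its distribution function is
\[
\tau+g_0\big\{y-W(y)\ind\{x=1\}-\theta-u'x\big\}.
\]

In family 0, we take $u'=0$ and give each individual a value $\theta\in\{\delta x_k\}_k$. The conditional $\tau$-quantile is $\theta$ for both values of $x$, so the slope is zero.

In family 1, we take $u'=u$ and $\theta\in\{\delta x_k(s)\}_k$. The quantile is $\theta-u$ at $x=-1$, and $\theta+u+2\beta_*=\delta x_k+\eta_k$ at $x=1$. So the intercept is $\theta+\beta_*$ and the slope is $u+\beta_*$, whatever $k$ is.

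In both families, distinct intercepts are at least $\delta\ge\Delta$ apart. Every assignment of individuals to groups therefore gives a law in $\Pc^*(K,\Delta)$. The density at the quantile is $g_0+O(\delta)$, so $\Sigma^{OR}\to V$ uniformly over these laws.

\textbf{Step 3: distance between the mixtures.} Draw the values $\theta/\delta$ independently over individuals, from $\mathcal G_0$ in family 0 and from $\mathcal G_s$ in family 1. Call the resulting laws of the panel $P_0$ and $P_1$. Let $\E_\circ$ denote expectation for one individual with $\theta=u'=0$. Relative to that law, the data of one individual have the densities
\[
\ell_0=\int\prod_t(1+\delta z\varphi_t)\,d\mathcal G_0(z),\qquad
\ell_1=\int\prod_t(1+\delta z\varphi_t+uX_t\varphi_t)\,d\mathcal G_s(z),
\]
where $\varphi_t:=\varphi(Y_t)$. As $\mathcal G_0$ has mean zero, Jensen's inequality gives $\ell_0\ge\exp(-K^2\|\varphi\|_\infty^2h^2)=1-o(1)$.

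Under $\E_\circ$, the variables $\varphi_t$ and $X_t\varphi_t$ are centered and uncorrelated, and each has variance $I$. Expanding the products thus gives orthogonal terms. We have $|m_j(s)|\le K^j$ and $|m_j(s)-m_j(0)|\le C^js$, and $T\delta^2=h^2$. Therefore
\begin{align*}
\E_\circ(\ell_1-\ell_0)^2
&\le\sum_{j\ge2K-1}\frac{(Ih^2)^j}{j!}\{m_j(s)-m_j(0)\}^2+\sum_{j\ge0}\sum_{l\ge1}\frac{(Ih^2)^j(ITu^2)^l}{j!\,l!}\,m_j(s)^2\\
&\le C_1s^2h^{4K-2}+e^{IK^2h^2}\big(e^{I\bar u^2/n}-1\big)
=\frac{C_1s_0^2+I\bar u^2+o(1)}n .
\end{align*}
Here $C_1$ does not depend on $\varphi$, $\bar u$ or $s_0$. By independence over individuals,
\begin{equation}\label{eq:chi}
\limsup_{T\to\infty}\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0\le\exp(I\bar u^2+C_1s_0^2).
\end{equation}

\textbf{Step 4: conclusion.} For (i), take $\bar u=0$. By \eqref{eq:chi} we can fix $s_0$ so that the total variation distance between $P_0$ and $P_1$ is eventually at most $1/2$. The two slopes are $0$ and $\beta_*$, so
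\[
P_0(|\check\beta|\ge\beta_*/2)+P_1(|\check\beta-\beta_*|\ge\beta_*/2)\ge1/2 .
\]
Both $P_0$ and $P_1$ are mixtures of laws in $\Pc^*(K,\Delta)$. This proves (i) with $c=c_2s_0/2$.

For (ii), suppose that such estimators exist. By (i), $\omega$ is bounded, so along a further subsequence $c_2s_0\omega\to a$ for some $a\in(0,\infty)$. Uniform convergence implies that $\sqrt{nT}\check\beta$ converges to $\mathcal N(0,V)$ under $P_0$ and to $\mathcal N(\bar u+a,V)$ under $P_1$. For bounded continuous $\phi$, the Cauchy--Schwarz inequality gives
\[
\big\{\E_{P_1}\phi(\sqrt{nT}\check\beta)\big\}^2\le\E_{P_0}\big[\phi^2(\sqrt{nT}\check\beta)\big]\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0 .
\]
Let $T\to\infty$, and then let $\phi\ge0$ increase to the likelihood ratio of the two normal laws. With \eqref{eq:chi} we obtain
\[
(\bar u+a)^2/V\le I\bar u^2+C_1s_0^2 .
\]
The constants $a$, $C_1$ and $s_0$ do not depend on $\varphi$ or $\bar u$. Letting $I\to1/V$ gives $2a\bar u\le VC_1s_0^2$ for every $\bar u\ge0$, which is impossible. \qed

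\end{document}
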